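\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\reg}[1]{\underline{#1}}

\begin{document}

\title{\textbf{Generalized Degrees of Freedom of the Generic $K$-User Interference Channel with Gaussian Codebooks and a Nonlinear Signal Cognitive Relay}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interference alignment on a constant channel normally relies on source signals designed for the channel gains. We ask whether a single-antenna relay that knows the transmitted signals, but no codebook, can do the alignment on its own. We consider $K\geq3$ users, constant algebraically independent gains (hence almost all gains), and cross and relay links with strength exponents $\alpha$ and $\beta$. For sources that use i.i.d.\ Gaussian codebooks at full power, and receivers that know only their own codebook, we determine the sum generalized degrees of freedom (GDOF) for all $\alpha,\beta\geq0$. A memoryless nonlinear relay attains it. This value equals the sum GDOF with arbitrary channel-dependent codes and a message cognitive relay if and only if $\alpha\leq1/2$ or $\beta\geq\max\{1,\alpha\}+(K-1)\alpha/2$. We also determine the latter GDOF whenever $\beta\geq\alpha$.
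\end{abstract}

\section{Introduction}

A relay that knows what the sources of an interference channel (IC) will send can act on the interference itself. Sahin and Erkip \cite{SahErk} distinguished a message cognitive relay, which knows the messages, from a signal cognitive relay, which knows only the transmitted signals.

For two users, a cognitive relay yields two degrees of freedom (DOF) \cite{Sri}. Capacity bounds with message cognition are given in \cite{Rini}, and constant-gap results for much of the symmetric parameter range in \cite{Dytso}. Chaaban and Sezgin \cite{ChaSez} studied the generalized degrees of freedom (GDOF) \cite{ETW} of the symmetric two-user IC with a linear signal cognitive relay. When their relay links are strong enough, the relay cancels both cross links while the sources keep ordinary Gaussian codebooks.

With $K\geq3$ users and generic gains, one antenna cannot cancel all cross links. The three-user channel has two DOF \cite{ChaSez2}. Wang and Sezgin \cite{WanSez} achieved $(K+1)/2$ DOF with a message cognitive relay. They proved that this is optimal for odd $K$, and gave the upper bound $K^2/(2K-2)$ for even $K$.\footnote{For $K\geq5$, these bounds supersede the value $2K/3$ stated in \cite{ChaSez2}.} Their scheme needs the sources to align their signals. The same is true of the alignment schemes for the IC without a relay \cite{CadJaf,JafVis,Mot,WSV,StoBol}.

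Relays can take this task over from the sources. Tian and Yener \cite{TiaYen} obtain $K/2$ DOF without channel knowledge at the sources, using one relay with $K-1$ antennas or $K(K-2)$ single-antenna relays. A single helper antenna can also clean one receiver by quantizing the interference seen there \cite{MalKoe}.

We ask what becomes of the division of labor in \cite{ChaSez} when $K\geq3$. \emph{How much can one signal cognitive antenna achieve if the sources keep their Gaussian codebooks, and when is this the best that any scheme can do?} We answer both parts in terms of sum GDOF, for almost all constant gains and symmetric link strengths. Let $\alpha$ and $\beta$ be the exponents of the cross and relay links. For example, if $\alpha\leq1/2$ and $\beta\leq1$, the GDOF per user is
\[
1-\alpha+\frac{2}{K+1}\min\{\alpha,\beta\},
\]
and neither structured codes nor message cognition can improve it. The term $1-\alpha$ is obtained by treating interference as noise, which is optimal here without a relay \cite{Geng}. The second term comes from real interference alignment carried out entirely by the relay. To our knowledge, the GDOF of the generic $K$-user IC with a cognitive relay has not been studied beyond the DOF results above.

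Section \ref{Model} describes the model and Section \ref{Summary} states the results. The upper bounds are in Section \ref{Converse} and the schemes in Section \ref{Ach}. Section \ref{Conc} concludes.

\section{System Model}
\label{Model}

There are $K\geq3$ source--receiver pairs and one relay, and every node has one antenna. Receiver $k$ observes
\[
Y_k=\rho^{1/2}h_{kk}X_k+\rho^{\alpha/2}\sum_{j\neq k}h_{kj}X_j+\rho^{\beta/2}g_kX_r+Z_k ,
\]
where $\alpha,\beta\geq0$, the noises are i.i.d.\ $\mathcal{CN}(0,1)$, and each input has average power at most one. The complex gains $h_{kj},g_k$ do not depend on time or on $\rho$, and are known to the relay and the receivers. We assume throughout that they are \emph{algebraically independent over $\mathbb{Q}$}. This excludes a set of measure zero.

We will work with the scaled signals
\[
S_j=\rho^{\alpha/2}X_j,\qquad V=\rho^{\beta/2}X_r,\qquad T_k=\sum_{j\neq k}h_{kj}S_j+g_kV,
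\]
so that $Y_k=\rho^{1/2}h_{kk}X_k+T_k+Z_k$. Put $S=(S_1,\dots,S_K)$ and $U=(S,V)$. Let $\pi_k:\CC^{K+1}\to\CC^2$ be the linear map
\[
\pi_kU=(S_k,T_k).
\]

We compare two settings. In the \emph{Gaussian setting}, the sequences $X_1^n,\dots,X_K^n$ are independent with i.i.d.\ $\mathcal{CN}(0,1)$ entries. The relay sends $X_r^n=f(X_1^n,\dots,X_K^n)$, where $f$ is any function meeting the power constraint. Let
\[
R_\Sigma(\rho)=\sup_{n,f}\frac1n\sum_{k=1}^KI(X_k^n;Y_k^n).
\]
This is the largest sum rate with random Gaussian codebooks when each codebook is known only to its own pair. It is the usual model of nodes that are unaware of a codebook \cite{San,Sim}.

In the \emph{unrestricted setting}, the codes are arbitrary, may depend on the gains, and are known to all nodes. Source $k$ knows its message $W_k$, the messages are independent, and the relay knows all of them in advance. Let $R_\Sigma^*(\rho)$ be the sum capacity.

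\begin{definition}
The GDOF per user in the two settings are
\[
d=\limsup_{\rho\to\infty}\frac{R_\Sigma(\rho)}{K\log\rho},\qquad
d^*=\limsup_{\rho\to\infty}\frac{R^*_\Sigma(\rho)}{K\log\rho}.
\]
\end{definition}
Thus $d\leq d^*$. Logarithms are to base two, and $x^+=\max\{x,0\}$.

\section{Main Result}
\label{Summary}

We use the notation
\[
m=\max\{1,\alpha\},\qquad M=\max\{1,\alpha,\beta\},\qquad \gamma=\min\{\alpha,\beta\}+(\beta-m)^+ .
\]
The number $\gamma$ counts the power levels of the relay that lie either within the interference or above all source signals.

\begin{theorem}
\label{Main}
Let $K\geq3$ and let the gains be algebraically independent. For all $\alpha,\beta\geq0$,
\begin{equation}
\label{dG}
d=(1-\alpha)^++\min\left\{\frac{2\gamma}{K+1},\ \frac{2\gamma+(K-1)\alpha}{2K}\right\}.
\end{equation}
This is achieved with memoryless relay maps $X_r=f(X_1,\dots,X_K)$.
\end{theorem}

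\begin{theorem}
\label{Full}
Under the same assumptions, $d=d^*$ if and only if $\alpha\leq1/2$ or $\beta\geq m+(K-1)\alpha/2$. Moreover, if $\alpha\leq1/2$ or $\beta\geq\alpha$, then
\begin{equation}
\label{dF}
d^*=(1-\alpha)^++\min\left\{\frac{2\gamma+(K-1)(2\alpha-1)^+}{K+1},\ \frac{2\gamma+(K-1)\alpha}{2K}\right\},
\end{equation}
and a memoryless signal cognitive relay suffices to achieve it.
\end{theorem}

The two terms in (\ref{dG}) are equal when $2\gamma=(K+1)\alpha$. For $\alpha>0$ this is the curve $\beta=m+(K-1)\alpha/2$. The $(\alpha,\beta)$ plane therefore splits into four regions:
\begin{enumerate}
\item[\reg1)] $\alpha\leq1/2$ and $2\gamma<(K+1)\alpha$. Here $d=d^*=1-\alpha+\frac{2\gamma}{K+1}$.
\item[\reg2)] $2\gamma\geq(K+1)\alpha$. Here $d=d^*=(1-\alpha)^++\frac{2\gamma+(K-1)\alpha}{2K}$.
\item[\reg3)] $\beta\geq\alpha>1/2$ and $2\gamma<(K+1)\alpha$. Here $d<d^*$, and both are determined.
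\item[\reg4)] $\alpha>\max\{1/2,\beta\}$. Here $d=(1-\alpha)^++\frac{2\beta}{K+1}<d^*$, and we do not determine $d^*$.
\end{enumerate}
At $\alpha=\beta=1$, (\ref{dF}) gives $Kd^*=(K+1)/2$. This is the value of \cite{WanSez}, here for constant gains and for even as well as odd $K$.

Compare this with a memoryless linear relay $V=\sum_jc_jS_j$, as used in \cite{ChaSez}, in the Gaussian setting with $\alpha,\beta\leq1$. If $\beta<\alpha$, it changes no link exponent and gains nothing. If $\beta\geq\alpha$, any two receivers $k,l$ have a common interferer $j$, and $h_{kj}+g_kc_j$ and $h_{lj}+g_lc_j$ cannot both be small. So at most one receiver benefits, and the sum GDOF grows by at most $\alpha=\gamma$. In both cases the nonlinear relay adds $\frac{2K}{K+1}\gamma$.

The scheme works as follows. The relay controls only the last coordinate of $U\in\CC^{K+1}$. In another basis, we build a constellation that has density $\rho^{-\kappa}$ in each coordinate and is aligned with all the maps $\pi_k$. The relay has about $\rho^\gamma$ distinguishable inputs, so it can move $U$ close to the constellation if $(K+1)\kappa=\gamma$. Every pair $(S_k,T_k)$ then lies in a set of density $\rho^{-2\kappa}$, which is worth $2\kappa$ GDOF to user $k$. In Region \reg2 the relay also forwards further digits of one source. In Regions \reg3 and \reg4 the sources can do better than $d$ by thinning their own alphabets.

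\section{Converse to Theorems \ref{Main} and \ref{Full}}
\label{Converse}

One set of bounds serves both settings.

\begin{theorem}
\label{UB}
Let $K\geq3$ and let the gains be algebraically independent. Let $W_1,\dots,W_K$ be independent, let $X_k^n$ be a function of $W_k$, and let $X_r^n$ be a function of $W_1,\dots,W_K$, subject to the power constraints. Put $\eta=0$ if the source sequences are i.i.d.\ $\mathcal{CN}(0,1)$, and $\eta=(2\alpha-1)^+$ otherwise. Then
\[
\bar R:=\frac{1}{Kn\log\rho}\sum_kI(W_k;Y_k^n)-(1-\alpha)^+
\]
satisfies
\begin{align}
\bar R&\leq\eta+\frac{2\gamma}{K+1}&&\text{if }\beta<\alpha,\label{B1}\\
\bar R&\leq\frac{2\gamma+(K-1)\eta}{K+1}&&\text{if }\beta\geq\alpha,\label{B2}\\
\bar R&\leq\frac{2\gamma+(K-1)\alpha}{2K}&&\text{if }\beta\geq\alpha,\label{B3}
\end{align}
up to an error $O(1/\log\rho)$ that is uniform in $n$ and in the inputs.
\end{theorem}
\begin{proof}
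The proof is given in Appendix \ref{AppUB}.
\end{proof}

Taking $W_k=X_k^n$ shows that $d$ is at most (\ref{dG}). Taking $W_k$ to be the messages and using Fano's inequality shows that $d^*$ is at most (\ref{dF}) if $\alpha\leq1/2$ or $\beta\geq\alpha$. When $\beta<\alpha$, the first term of the minimum is the smaller one in both cases, so (\ref{B1}) suffices. In Regions \reg1 and \reg2 the expressions (\ref{dG}) and (\ref{dF}) coincide.

It remains to achieve (\ref{dG}) everywhere in the Gaussian setting. In the unrestricted setting, we must achieve (\ref{dF}) in Region \reg3 and exceed (\ref{dG}) in Regions \reg3 and \reg4.

\section{Achievability Proof for Theorems \ref{Main} and \ref{Full}}
\label{Ach}

All our schemes have i.i.d.\ inputs and a memoryless relay, so user $k$ achieves $I(X_k;Y_k)$. Fix a small $\epsilon>0$. Constants in $O(\cdot)$ may depend on $\epsilon$ and the gains, but not on $\rho$. We write $a\preceq b$ if $a\leq\rho^{c\epsilon}b$ for all large $\rho$, where $c$ depends only on $K,\alpha,\beta$. The closed unit disc is $\DD$, and $|\cdot|$ applied to a set is its cardinality or Lebesgue measure.

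\subsection{The Relay Map}
\label{Map}

We start from the polynomial alphabets of real interference alignment \cite{Mot}, which go back to \cite{CadJaf}. As in \cite{WSV,StoBol}, we add many dilates of one finite alphabet. We choose the dilations at random.

Let $z_1,\dots,z_\nu$ be algebraically independent; we call them the generators. Let $\Lambda_0$ be the set of values at $z$ of the integer polynomials with degree less than $L$ in each variable and coefficients of modulus at most $N$. Define $\Lambda_1$ likewise, with $L+1$ and $2(K+1)N$ in place of $L$ and $N$. Then
\begin{itemize}
\item[(P)] $\Lambda_1$ contains $\Lambda_0-\Lambda_0$, and every sum of at most $K+1$ numbers of the form $z_i(\lambda-\lambda')$ with $\lambda,\lambda'\in\Lambda_0$.
\end{itemize}
We have $|\Lambda_0|=(2N+1)^{L^\nu}$ and $|\Lambda_1|=(4(K+1)N+1)^{(L+1)^\nu}$. Fix $L$ and $N$ so that $\log|\Lambda_0|\geq(1-\epsilon)\log|\Lambda_1|$.

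Given a sparsity $\kappa\in[0,M]$, put $r=\lfloor(M-\kappa)\log\rho/\log|\Lambda_1|\rfloor$. Then
\begin{equation}
\label{sizes}
|\Lambda_1|^r\leq\rho^{M-\kappa}\preceq|\Lambda_0|^r .
\end{equation}
Draw $\xi_1,\dots,\xi_r$ independently from $\mathcal{CN}(0,\rho^M)$. For a tuple $a=(a_1,\dots,a_r)$ of vectors in $\CC^\ell$, write $\xi a=\sum_i\xi_ia_i$. For a function $\varphi\geq0$ on $\CC^\ell$, put
\[
\Sigma(\varphi)=\sum_{a\in(\Lambda_1^\ell)^r}\varphi(\xi a).
\]
Call a subspace of $\CC^\ell$ \emph{rational} if it is spanned by vectors of $\Lambda_1^\ell$. There are finitely many of these, including $\{0\}$, and they do not depend on $\rho$. Call a vector \emph{irrational} if it lies in no proper rational subspace.

\begin{lemma}
\label{Count}
We have
\begin{equation}
\label{count1}
\EE\,\Sigma(\varphi)=O\Big(\sum_{E\text{ rational}}\rho^{-\kappa\dim E}\int_E\varphi\Big),
\end{equation}
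where $\int_{\{0\}}\varphi=\varphi(0)$. Suppose also that $\varphi=O(1)$, and that $\varphi$ is supported within distance $O(1)$ of a line $\CC w$, where $w$ tends to an irrational vector as $\rho\to\infty$. Then
\begin{equation}
\label{count2}
\EE\,\Sigma(\varphi)=O\Big(1+\rho^{-\kappa\ell}\int_{\CC^\ell}\varphi\Big).
\end{equation}
\end{lemma}
\begin{proof}
Suppose $a_1,\dots,a_r$ span $E$, and let $j=\dim E$. Then $\xi a$ is Gaussian on $E$ with covariance $\rho^M\sum_ia_ia_i^*$. The $a_i$ include one of finitely many bases of $E$, so the density of $\xi a$ is $O(\rho^{-jM})$. Some $j$ coordinates determine a point of $E$, so $|E\cap\Lambda_1^\ell|\leq|\Lambda_1|^j$. By (\ref{sizes}), at most $\rho^{j(M-\kappa)}$ tuples span $E$. This proves (\ref{count1}).

Under the additional assumptions, the angle between $w$ and any proper rational $E$ stays bounded away from zero. Hence $E$ meets the support of $\varphi$ within a ball of radius $O(1)$, and $\int_E\varphi=O(1)$.
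\end{proof}

We use two kinds of test function. For $\mathcal T\subset\CC^\ell$ of finite positive measure, let $\varphi_{\mathcal T}(x)=|\mathcal T\cap(\mathcal T+x)|/|\mathcal T|$. This function is at most one and has integral $|\mathcal T|$. Applying the Cauchy--Schwarz inequality to the sum of the indicator functions of the sets $\xi a+\mathcal T$, and using (P), gives
\begin{equation}
\label{union}
\Big|\bigcup_{a\in(\Lambda_0^\ell)^r}(\xi a+\mathcal T)\Big|\geq\frac{|\Lambda_0|^{\ell r}\,|\mathcal T|}{\Sigma(\varphi_{\mathcal T})}.
\end{equation}
For $\mathcal D\subset\CC$, a vector $w\in\CC^2$ with a nonzero limit, and a constant $c_0$, let $\varphi_{\mathcal D,w}(x)=|\{\delta\in\mathcal D:\|x-\delta w\|\leq c_0\}|$. This function is $O(1)$, is supported within distance $c_0$ of $\CC w$, and has integral $O(|\mathcal D|)$. By the union bound,
\begin{equation}
\label{near}
\big|\{\delta\in\mathcal D:\|\xi a-\delta w\|\leq c_0\text{ for some }a\in(\Lambda_1^2)^r\}\big|\leq\Sigma(\varphi_{\mathcal D,w}).
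\end{equation}

If the channel gains themselves were the generators, the axis along which the relay moves $U$ would be rational. The next lemma gives coordinates in which this axis is independent of the matrices of the maps $\pi_k$. Let $\mathbb K$ be the field generated by the cross gains and the relay gains.

\begin{lemma}
\label{Coord}
Let the entries of $\Psi\in\CC^{(K+1)\times(K+1)}$ and $\Psi_1,\dots,\Psi_K\in\CC^{2\times2}$ be algebraically independent over $\mathbb K$. Put $B_k=\Psi_k\pi_k\Psi^{-1}$. Let $e$ be the last column of $\Psi$ and $p_k$ the first column of $\Psi_k$. Then the entries of $B_1,\dots,B_K,p_1,\dots,p_K,e$ are algebraically independent over $\mathbb Q$.
\end{lemma}
\begin{proof}
These entries are the image of an algebraically independent tuple under a rational map with rational coefficients. A polynomial relation among them would therefore hold on the whole image of the map. So it suffices to show that the image is dense.

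Start from arbitrary $B_k,p_k,e$. Set $\Psi_k=(p_k,\,B_ke)$, and suppose these matrices are invertible. Let $\sigma_k,\tau_k$ be the rows of $\Psi_k^{-1}B_k$, and suppose $\sigma_1,\dots,\sigma_K$ are linearly independent. Both conditions are Zariski open. They hold for $B_k=\pi_k$, $p_k=(1,0)$ and $e=(0,\dots,0,1)$, so they hold on a dense set.

We have $\sigma_ke=0$ and $\tau_ke=1$. Choose vectors $q_j$ with $\sigma_jq_j=1$ and $\sigma_kq_j=0$ for $k\neq j$. After adding a multiple of $e$ to $q_j$, we may assume $\tau_jq_j=0$. Then $\Psi=(q_1,\dots,q_K,e)$ is invertible, and $\Psi_k^{-1}B_k\Psi$ is the map $\pi_k$ for the gains $h_{kj}=\tau_kq_j$ and $g_k=1$. Hence the given point lies in the image.
\end{proof}

The next lemma produces the relay map. Its first part is used by the relay and its second part by the receivers.

\begin{lemma}
\label{Relay}
Let $\kappa\in[0,M]$, and let $\mathcal V\subset\rho^{M/2}\DD$ satisfy $|\mathcal V|\succeq\rho^{(K+1)\kappa}$. Let $S$ be a random vector in $\CC^K$ with $\EE\|S\|^2=O(\rho^M)$, and let $c_0$ be a constant. For each $k$, let $\mathcal D_k\subset\CC$ have finite area, and let $w_k\in\CC^2$ tend to a nonzero multiple of $(1,0)$, of $(0,1)$, or of $(1,\omega_k)$ with $\omega_k$ transcendental over $\mathbb K$.

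Then for large $\rho$ there are a finite set $\mathcal C\subset\CC^{K+1}$ and shifts $\zeta_1,\dots,\zeta_J$, with $J\preceq1$, such that:
\begin{itemize}
\item[(i)] With probability at least $1-\epsilon$, there are $v\in\mathcal V$, $u\in\mathcal C$ and $i\leq J$ with $\|(S,v)-u-\zeta_i\|_\infty\leq1$.
\item[(ii)] For every $k$, the set of $\delta\in\mathcal D_k$ such that $\delta w_k$ is within distance $c_0$ of $\pi_k(\mathcal C-\mathcal C)$ has area $O(1+\rho^{-2\kappa}|\mathcal D_k|)$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose the entries of $\Psi,\Psi_1,\dots,\Psi_K$ algebraically independent over the field generated by $\mathbb K$ and the $\omega_k$. Use the entries of $B_1,\dots,B_K$ as generators, and let $\mathbb F$ be the field they generate. Put
\[
\mathcal C=\{\Psi^{-1}\xi a:a\in(\Lambda_0^{K+1})^r\}.
\]

A vector whose coordinates are linearly independent over $\mathbb F$ is irrational. By Lemma \ref{Coord}, this holds for $e$, for $\Psi_k(1,0)=p_k$, and for $\Psi_k(0,1)=B_ke/g_k$; in the last case we use that $B_k$ has rank two. It also holds for $\Psi_k(1,\omega_k)$, because $\omega_k$ is transcendental over the field generated by $\mathbb F$ and the entries of $\Psi_k$. So $e$ and the limits of the vectors $\Psi_kw_k$ are irrational.

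Let $\mathcal T=\Psi(\DD^K\times(-\mathcal V))$. The function $\varphi_{\mathcal T}$ is supported within distance $O(1)$ of $\CC e$. Thus (\ref{count2}) applies to $\varphi_{\mathcal T}$, and also to the $K$ functions $\varphi_{\mathcal D_k,\Psi_kw_k}$, formed with $c_0\|\Psi_k\|$ in place of $c_0$. By Markov's inequality, we can fix one $\xi$ for which all these sums obey (\ref{count2}) without the expectation, and $\sum_i|\xi_i|=O(\rho^{M/2}\log\rho)$.

By (P),
\[
\Psi_k\pi_k(\mathcal C-\mathcal C)=B_k\Psi(\mathcal C-\mathcal C)\subset\{\xi a:a\in(\Lambda_1^2)^r\}.
\]
So (ii) follows from (\ref{near}).

For (i), let $\Omega=\mathcal C+\big(\DD^K\times(-\mathcal V)\big)$. By (\ref{union}) and (\ref{sizes}),
\[
|\Omega|\succeq\frac{\rho^{(K+1)(M-\kappa)}|\mathcal V|}{1+\rho^{-(K+1)\kappa}|\mathcal V|}\succeq\rho^{(K+1)M}.
\]
With probability tending to one, $(S,0)-\Omega$ lies in the ball of radius $\rho^{M/2}\log^2\rho$, which has volume $\preceq\rho^{(K+1)M}$. For such $S$, a shift $\zeta$ drawn uniformly from this ball satisfies $(S,0)\in\Omega+\zeta$ with probability $\succeq1$. Hence $J\preceq1$ independent shifts suffice to make the overall probability that none of them does so at most $\epsilon$. Fix shifts for which this bound holds. The relation $(S,0)\in\Omega+\zeta_i$ gives (i).
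\end{proof}

The relay makes a measurable choice of $(v,u,i)$ as in (i) and sends $V=v$. If there is none, it sends zero. This is a memoryless function of the source symbols, and it involves no source codebook.

\subsection{Gaussian Sources (Regions \reg1, \reg3 and \reg4)}
\label{Gauss}

Assume $2\gamma\leq(K+1)\alpha$ and let $X_k\sim\mathcal{CN}(0,1)$. Take $\kappa=\gamma/(K+1)$ and
\begin{equation}
\label{Vset}
\mathcal V=\Big\{v_0+\rho^{m/2}b:\ |v_0|\leq\tfrac14\rho^{\min\{\alpha,\beta\}/2},\ b\in\mathbb Z[\mathrm i],\ |b|\leq\tfrac14\rho^{(\beta-m)/2}\Big\}.
\end{equation}
This is a disjoint union of discs with total area of order $\rho^\gamma$, and $V\in\mathcal V$ implies $|X_r|\leq1/2$. Put
\[
\tilde X_k=\rho^{m/2}X_k,\qquad w_k=\big(\rho^{(\alpha-m)/2},\,-\rho^{(1-m)/2}h_{kk}\big).
\]
The limit of $w_k$ is $(0,-h_{kk})$, $(1,-h_{kk})$ or $(1,0)$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

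Choose a constant $c_1$ such that all $|X_j|$ and $|Z_j|$ are at most $c_1$ with probability at least $1-\epsilon$. Apply Lemma \ref{Relay} with $\mathcal D_k=c_0\rho^{\alpha/2}\DD$, where $c_0$ is sufficiently large in terms of $c_1$ and the gains. Call an outcome \emph{typical} if these bounds on $|X_j|$ and $|Z_j|$ hold and the relay finds a triple $(v,u,i)$.

Let $\mathcal L_k(y)$ be the set of values of $\tilde X_k$ in typical outcomes with $Y_k=y$. The event $\tilde X_k\in\mathcal L_k(Y_k)$ has probability at least $1-2\epsilon$. If $\tilde X_k$ and $Y_k$ were independent, its probability would be at most $P_k=\sup_y\Pr\{\tilde X_k\in\mathcal L_k(y)\}$. Data processing for divergence gives
\begin{equation}
\label{list}
I(X_k;Y_k)\geq(1-2\epsilon)\log(1/P_k)-1 .
\end{equation}

We now bound the area of $\mathcal L_k(y)$. In a typical outcome, $Y_k=g_k\rho^{m/2}b+O(\rho^{m/2})$. So $y$ leaves $O(1)$ possibilities for $b$, and $\preceq1$ possibilities for the pair $(b,i)$. Take two typical outcomes with the same $y$, $b$ and $i$. Let $\Delta$ denote differences between them, and put $\delta=\Delta\tilde X_k$. Since $\Delta Y_k=0$,
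\begin{equation}
\label{diff}
\delta w_k=(\Delta S_k,\Delta T_k)+O(1)=\pi_k\Delta u+O(1).
\end{equation}
Since $b$ is the same, $\Delta S_k$ and $\Delta T_k$ are $O(\rho^{\alpha/2})$, and hence so is $\delta$. The constants here depend only on $c_1$ and the gains. Thus $\delta$ belongs to the set in Lemma \ref{Relay}(ii), and
\begin{equation}
\label{area}
|\mathcal L_k(y)|\preceq1+\rho^{-2\kappa}|\mathcal D_k| .
\end{equation}
The right side is $O(\rho^{\alpha-2\kappa})$, and $\tilde X_k$ has density at most $\rho^{-m}$. Letting $\rho\to\infty$ and then $\epsilon\to0$ in (\ref{list}), every user achieves the GDOF
\[
m-\alpha+2\kappa=(1-\alpha)^++\frac{2\gamma}{K+1}.
\]

\subsection{Strong Relay (Region \reg2)}

The case $2\gamma=(K+1)\alpha$ was covered above, so let $\chi=\gamma-(K+1)\alpha/2>0$. Put $\beta'=\beta-\chi=m+(K-1)\alpha/2$, and run the scheme of Section \ref{Gauss} for the exponent $\beta'$. Then $2\kappa=\alpha$. After enlarging $c_0$, Lemma \ref{Relay}(ii) also covers all points within distance two of a difference $\delta$ in (\ref{diff}). Hence every list $\mathcal L_k(y)$ meets $\preceq1$ squares of the unit grid.

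Let $[x]$ be the Gaussian integer nearest to $x$. The relay adds $\rho^{\beta'/2}b'$ to $V$, where
\[
b'=\Big[\tfrac14\rho^{\chi/2}\big(\tilde X_1-[\tilde X_1]\big)\Big].
\]
This keeps $|X_r|\leq1$ for large $\rho$. In a typical outcome all other terms of $Y_k$ are $O(\rho^{\beta'/2})$. So each receiver has $O(1)$ candidates for $b'$, and for each candidate it can subtract the new term and form the old list. The new lists therefore still meet $\preceq1$ unit squares.

At receiver 1, each candidate for $b'$ also confines $\tilde X_1$ to an area $O(\rho^{-\chi})$ within each square. By (\ref{list}), the sum GDOF is at least $Km+\chi$. Per user, this is
\[
m+\frac{\chi}{K}=(1-\alpha)^++\frac{2\gamma+(K-1)\alpha}{2K}.
\]
Theorem \ref{Main} is proved, and so is Theorem \ref{Full} in Regions \reg1 and \reg2.

\subsection{Structured Sources (Regions \reg3 and \reg4)}

Now $\alpha>1/2$ and $2\gamma<(K+1)\alpha$, and the input distributions may depend on the gains. Choose
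\begin{equation}
\label{mu}
0<\mu\leq\alpha/2,\qquad \mu\leq\alpha-|1-\alpha| .
\end{equation}
Carry out the random construction of Section \ref{Map} with sparsity $\mu$, using the cross and relay gains as generators. Denote its alphabets by $\Lambda_0',\Lambda_1'$ and its multipliers by $\xi'$. Define
\begin{align*}
\mathcal A&=\{\xi'a:a_i\in\Lambda_0'\}+\DD,\\
\mathcal D_k&=\{\delta\in c_0\rho^{\alpha/2}\DD:\ \|\xi'a-\delta w_k\|\leq c_0\text{ for some $a$ with all }a_i\in(\Lambda_1')^2\}.
\end{align*}

We bound $\EE|\mathcal D_k|$ by (\ref{near}) and (\ref{count1}). The whole plane contributes $O(\rho^{\alpha-2\mu})$. Rational subspaces that do not contain the limit of $w_k$ contribute $O(1)$. If $\alpha=1$, that limit is irrational. Otherwise it spans a coordinate axis, at an angle of order $\rho^{-|1-\alpha|/2}$ from $w_k$, and this axis contributes $O(\rho^{|1-\alpha|-\mu})$. By (\ref{mu}), the total is $O(\rho^{\alpha-2\mu})$.

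Also $\EE\,\Sigma(\varphi_\DD)=O(1)$ by (\ref{count1}). Using (\ref{union}) and Markov's inequality, fix $\xi'$ so that
\[
|\mathcal D_k|=O(\rho^{\alpha-2\mu})\ \text{ for all }k,\qquad|\mathcal A|\succeq\rho^{M-\mu},
\]
and $\mathcal A$ lies in a disc of radius $O(\rho^{M/2}\log\rho)$. Averaging over translations shows that any subset of $\rho^{M/2}\DD$ has a fraction $\succeq\rho^{-\mu}$ of its area in some translate of $\mathcal A$.

Let each $S_j$ be uniform on such a part of $\rho^{\alpha/2}\DD$. Then $|X_j|\leq1$, and $\tilde X_j$ has density $\preceq\rho^{\mu-m}$. Put $\kappa=(\gamma-\mu)^+/(K+1)$. If $\gamma>\mu$, apply Lemma \ref{Relay} with these $\mathcal D_k$, and with such a part of the set (\ref{Vset}) as $\mathcal V$. If $\gamma\leq\mu$, let the relay be silent.

In (\ref{diff}), each of $\Delta S_1,\dots,\Delta S_K,\Delta V$ now lies in $\mathcal A-\mathcal A$. By (P), $(\Delta S_k,\Delta T_k)$ is then within a bounded distance of some $\xi'a$ with all $a_i\in(\Lambda_1')^2$, and the bound depends only on the gains. So $\delta\in\mathcal D_k$, and (\ref{area}) holds again in both cases. By (\ref{list}),
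\begin{align}
d^*&\geq m-\mu-(\alpha-2\mu-2\kappa)^+\nonumber\\
&=(1-\alpha)^++\min\Big\{\alpha-\mu,\ \mu+\frac{2(\gamma-\mu)^+}{K+1}\Big\}.\label{struct}
\end{align}
For small $\mu>0$, both terms of the minimum exceed $2\gamma/(K+1)$. Hence $d^*>d$ in Regions \reg3 and \reg4.

If $\beta\geq\alpha>1$, the second condition in (\ref{mu}) can be dropped. Choose $t$ algebraically independent of the gains, with $|t|\leq1/(2K)$, and let the relay add $t\sum_jS_j$ to $V$. The power constraint still holds, and
\[
Y_k=\big(tg_k+\rho^{(1-\alpha)/2}h_{kk}\big)S_k+\sum_{j\neq k}(h_{kj}+tg_k)S_j+g_kV+Z_k .
\]
The new cross gains and the $g_k$ are algebraically independent, and $tg_k$ is transcendental over the field they generate. We repeat the construction for these gains. The vector $w_k$ in (\ref{diff}) now tends to $(1,-tg_k)$, so the argument for $\alpha=1$ applies and the term from a coordinate axis disappears.

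Finally, in Region \reg3 we have $\gamma\geq\alpha$, and we take
\[
\mu=\min\Big\{2\alpha-1,\ \frac{(K+1)\alpha-2\gamma}{2K}\Big\}.
\]
Then $0<\mu\leq\alpha/2\leq\gamma$, and (\ref{mu}) holds if $\alpha\leq1$. The minimum in (\ref{struct}) equals $(2\gamma+(K-1)\mu)/(K+1)$, which gives (\ref{dF}). Theorem \ref{Full} is proved.

\section{Conclusion}
\label{Conc}

For $K\geq3$ users and algebraically independent constant gains, we determined the sum GDOF obtained by a signal cognitive relay with full-power Gaussian codebooks and single-user decoding. Redesigning the sources and giving the messages to the relay adds no GDOF exactly when $\alpha\leq1/2$ or $\beta\geq m+(K-1)\alpha/2$.

The unrestricted GDOF in Region \reg4 remains open. Our schemes use exact knowledge of the gains and are asymptotic, so their benefit at moderate signal-to-noise ratios is also open.

\appendix
\section{Proof of Theorem \ref{UB}}
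\label{AppUB}

All signals in this appendix are sequences of length $n$, and we drop the superscript. Rounding $[\cdot]$ is applied entrywise. Constants in $O(\cdot)$ depend only on $K$ and the gains. We put
\[
\theta=\frac{K-1}{K+1},\qquad\text{so that}\qquad1-\theta=\frac2{K+1},\qquad1+\theta=\frac{2K}{K+1}=K-K\theta .
\]
We repeatedly use the maximum entropy bound for integer variables with a given second moment. For $x\geq0$ and any function $\psi$, it gives
\begin{equation}
\label{rule}
\EE\|F-\psi(F')\|^2=O(n\rho^x)\quad\Longrightarrow\quad H([F]\mid F')\leq nx\log\rho+O(n).
\end{equation}
In particular, $H([F]\mid[F'])=O(n)$ if $F$ is a fixed symbolwise linear function of $F'$.

\subsection{Two Entropy Inequalities}

The first lemma needs no independence. For odd $K$ it is a dimension count of the kind used in \cite{WanSez}. For even $K$ we cancel an auxiliary term between two inequalities, in the manner of genie chains \cite{Genie}.

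\begin{lemma}
\label{Planes}
For any $U$ of finite power and any discrete $G$,
\[
\sum_kH([\pi_kU]\mid G)\geq(1+\theta)H([U]\mid G)-O(n).
\]
\end{lemma}
\begin{proof}
We omit $G$, the rounding brackets and the $O(n)$ terms. Let $A$ be a set of $\lceil K/2\rceil$ users, and put $\pi_A=(\pi_l)_{l\in A}$. A vector in the kernel of $\pi_A$ vanishes in the coordinates of $A$. Its other $K+1-|A|$ coordinates satisfy $|A|$ linear equations with algebraically independent coefficients.

If $K$ is odd, this system is square and the kernel is zero. So $H(U)\leq\sum_{l\in A}H(\pi_lU)$. Averaging over the cyclic shifts of $A$ proves the lemma.

If $K$ is even, the kernel is spanned by a vector $u_A$ whose coordinates outside $A$ are signed maximal minors of the system, and hence nonzero. Since $K\geq4$, there are a set $A'\neq A$ of the same size and a user $k\notin A\cup A'$.We claim that $\pi_ku_A$ and $\pi_ku_{A'}$ are linearly independent. Put $x=(u_A)_ku_{A'}-(u_{A'})_ku_A$. Their determinant is $\sum_{j\neq k}h_{kj}x_j+g_kx_{K+1}$. The vector $x$ is a polynomial in the gains at receivers other than $k$, and $x_j\neq0$ for $j\in A\setminus A'$. So the determinant is nonzero.

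Choose a linear form $\lambda$ on $\CC^2$ that vanishes on $\pi_ku_A$ but not on $\pi_ku_{A'}$, and put $F=\lambda(\pi_kU)$. Then $F$ is a linear function of $\pi_kU$, and also of $\pi_AU$. Each of the pairs $(\pi_AU,\pi_kU)$ and $(\pi_{A'}U,F)$ determines $U$ linearly. Submodularity and subadditivity give
\begin{align*}
H(U)+H(F)&\leq H(\pi_AU)+H(\pi_kU),\\
H(U)&\leq H(\pi_{A'}U)+H(F).
\end{align*}
Adding these bounds $2H(U)$ by a sum of $K+1$ terms $H(\pi_lU)$. Averaging over the cyclic shifts of $(A,A',k)$ proves the lemma.
\end{proof}

\begin{lemma}
\label{Interf}
Under the assumptions of Theorem \ref{UB}, let $C=(C_1,\dots,C_K)$, where $C_j$ is a discrete function of $W_j$. Let $G$ be discrete, with $H(G\mid[T_k])=O(n)$ for all $k$. Then
\[
\sum_kH([T_k]\mid W_k,C)\geq\theta\big(KH(G\mid C)+H([U]\mid C)\big)-O(n).
\]
\end{lemma}
\begin{proof}
We condition on $C$ throughout and omit it from the notation. The $W_j$ remain independent under this conditioning. By Lemma \ref{Planes},
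\begin{align}
\sum_kH([S_k],[T_k])&\geq KH(G)+\sum_kH([S_k],[T_k]\mid G)-O(n)\nonumber\\
&\geq KH(G)+(1+\theta)\big(H([U])-H(G)\big)-O(n)\nonumber\\
&=K\theta H(G)+(1+\theta)H([U])-O(n).\label{step}
\end{align}
On the other hand,
\[
H([S_k],[T_k])=H([S_k])+I([T_k];W_k\mid[S_k])+H([T_k]\mid W_k).
\]
The signal $T_k$ is a linear function of $U$, and the $S_j$ with $j\neq k$ are independent of $W_k$. So the middle term is at most $I([V];W_k\mid[S])+O(n)$. The $W_k$ are independent given $[S]$, and therefore
\[
\sum_k\Big(H([S_k])+I([V];W_k\mid[S])\Big)\leq H([S])+H([V]\mid[S])=H([U]).
\]
Subtracting this from (\ref{step}) proves the lemma.
\end{proof}

\subsection{The Output Entropy}

We have $h(Y_k)\leq H([Y_k])$. Also, by (\ref{rule}),
\[
h(Y_k\mid W_k)=h(Z_k)+I(T_k;T_k+Z_k\mid W_k)\geq H([T_k]\mid W_k)-O(n).
\]
Let $G=[\rho^{-\alpha/2}V]$, the part of the relay signal above the interference. Let $\bar y$, $\bar t$ and $\bar s$ be the averages over $k$ of $H([Y_k])$, $H([T_k]\mid W_k)$ and $H([S_k])$, each divided by $n\log\rho$. Put
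\[
\bar g=\frac{H(G)}{n\log\rho},\qquad\bar u=\frac{H([U])}{Kn\log\rho}\geq\bar s .
\]
From now on, we omit errors $O(1/\log\rho)$ in relations among these numbers. The two bounds above give
\begin{equation}
\label{rate}
\bar R\leq\bar y-(1-\alpha)^+-\bar t .
\end{equation}

The output $Y_k$ has power $O(\rho^M)$. Subtracting $g_k\rho^{\alpha/2}G$ leaves power $O(\rho^m)$. Subtracting also $\rho^{(1-\alpha)/2}h_{kk}[S_k]$ leaves power $O(\rho^{\max\{\alpha,1-\alpha\}})$. By (\ref{rule}),
\begin{align}
\bar y-(1-\alpha)^+&\leq M-(1-\alpha)^+,\label{y1}\\
\bar y-(1-\alpha)^+&\leq\alpha+\bar g,\label{y2}\\
\bar y-(1-\alpha)^+&\leq\eta+\bar s+\bar g.\label{y3}
\end{align}
For general inputs, (\ref{y3}) uses $\max\{\alpha,1-\alpha\}\leq(1-\alpha)^++(2\alpha-1)^+$. For Gaussian inputs it follows from (\ref{y2}), since $H([S_k])\geq h(S_k)$ gives $\bar s\geq\alpha$.

\subsection{The Bound for $\beta<\alpha$}

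Here $\gamma=\beta$, and $\bar g=0$ by (\ref{rule}). Let $C_j=[\rho^{-\beta/2}S_j]$, the part of $S_j$ above the relay signal. The sequence $T_k-\rho^{\beta/2}\sum_{j\neq k}h_{kj}C_j$ has power $O(\rho^\beta)$. Take indices modulo $K$. By (\ref{rule}), $[T_k]$ and the $C_j$ with $j\neq k+1$ determine $C_{k+1}$ up to $O(n)$ bits. By independence,
\[
I([T_k];C\mid W_k)\geq H(C_{k+1})-O(n).
\]
Sum this over $k$, and add Lemma \ref{Interf} with a constant in place of $G$:
\begin{align*}
\sum_kH([T_k]\mid W_k)&\geq\sum_j\Big(H(C_j)+\theta H([S_j]\mid C_j)\Big)-O(n)\\
&\geq\sum_j\Big(H([S_j])-(1-\theta)H([S_j]\mid C_j)\Big)-O(n).
\end{align*}
Since $H([S_j]\mid C_j)\leq n\beta\log\rho+O(n)$, we get $\bar t\geq\bar s-(1-\theta)\beta$. With (\ref{rate}) and (\ref{y3}), this proves (\ref{B1}).

\subsection{The Bounds for $\beta\geq\alpha$}

Here the right side of (\ref{y1}) equals $\gamma$. The sequence $T_k-g_kV$ has power $O(\rho^\alpha)$, so $H(G\mid[T_k])=O(n)$. Lemma \ref{Interf} with $C$ constant gives
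\begin{equation}
\label{tbar}
\bar t\geq\theta(\bar g+\bar u).
\end{equation}
Combine (\ref{y1}) and (\ref{y3}) with weights $1-\theta$ and $\theta$, and use (\ref{rate}), (\ref{tbar}) and $\bar u\geq\bar s$. This yields $\bar R\leq(1-\theta)\gamma+\theta\eta$, which is (\ref{B2}).

Using (\ref{y2}) instead of (\ref{y3}) yields
\begin{equation}
\label{last}
\bar R+\theta\bar u\leq(1-\theta)\gamma+\theta\alpha .
\end{equation}
Finally, by the independence of the $W_k$ and (\ref{rule}),
\begin{align*}
\sum_kI(W_k;Y_k)&\leq I(W_1,\dots,W_K;Y_1,\dots,Y_K)\leq H([Y_1],\dots,[Y_K])\\
&\leq H([U])+Kn(1-\alpha)^+\log\rho+O(n).
\end{align*}
Thus $\bar R\leq\bar u$, and (\ref{last}) gives $(1+\theta)\bar R\leq(1-\theta)\gamma+\theta\alpha$. This is (\ref{B3}). \qed

\end{document}
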